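# The Cost of Converting Black-Box Acyclic Samplers into Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic acyclic threshold network can be made symmetric at no cost in size or speed [Pinkas 91]. We show that for stochastic networks symmetry does have a cost, and we determine this cost when the layers are used as black-box modules. The task is to sample, in the steady state, the random input and the output of $d$ layers of width $n$. Let $N$ be the size of the converted machine and let $\Lambda=\log(Nd)$. Our lower bounds hold for almost all layers that are permutations, provided $n$ is at least a large multiple of $\Lambda^2$.

1) Consider any time-homogeneous Markov machine with $N$ bits of state and $N$ parallel module calls per step. If it produces entropy $H$ while renewing its sample, it needs $\Omega(d+d^2/(H+\Lambda))$ steps to do so. This is optimal up to a constant factor for every $H\ge0$, when $N\ge(4nd)^6$. Symmetric networks have $H=0$.

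2) An asynchronous Boltzmann machine, with any weights and connections of any order, needs $\Omega(nd^2/\Lambda^2)$ sweeps. A high-order Boltzmann machine achieves $O(nd^2\log n)$, while an asymmetric network needs only $O(d\log(nd))$.

The main tool is a Gaussian bound on the number of records set by an arbitrary function of a stationary reversible Markov chain.

## 1 Introduction

Pinkas argued that energy minimization subsumes feed-forward computation, so that feed-forward modules can be used inside a symmetric network without losing efficiency [Pinkas 91]. His model also admits stochastic units, but his conversion rescales weights and so does not preserve firing probabilities. This leaves open whether a Boltzmann machine [Hinton, Sejnowski 86] can sample as fast as a directed stochastic network [Neal 92]. Equilibrium distributions are known to represent probabilistic circuits [Crosson et al. 10], so the issue is speed. It matters for current sampling hardware, where Boltzmann machines are chained in a directed sequence to avoid the slow mixing of a single one [Jelinčič et al. 25].

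We answer the question negatively for conversions that call the layers as black boxes, and that run in a steady state without an external clock. The layers are typical permutations of width $n\ge C\log^2(Nd)$. Section 3 treats arbitrary Markov machines. It gives the trade-off between time and entropy production, up to a constant factor when $N\ge(4nd)^6$. Section 4 treats networks of asynchronous units. There the time grows from the depth $d$ to the product $nd\cdot d$ of size and depth, up to logarithmic factors. Some restriction like the black-box one is needed: if the composed layers had a shallow implementation, we could convert that instead.

Quadratic slowdowns are familiar when a design or a geometry is fixed in advance. A Brownian computer diffuses along its computation unless it is driven [Bennett 82], and our upper bounds adapt that construction. Related limits are known for clock Hamiltonians [Bausch, Crosson 18], for travel over a graph distance [Carne 85], [Varopoulos 85], and for correlations across a lattice [Gosset, Huang 16]. Thermodynamic uncertainty relations and speed limits bound the dissipation of a given current or a given change of distribution [Barato, Seifert 15], [Shiraishi et al. 18]. Here the designer chooses the wiring, the encoding and the algorithm, so no distance or current is given. We replace them by a count of records, which needs no bound on the size of a step.

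## 2 A unified model

A stochastic unit takes the value one with probability $1/(1+e^{-net_i})$. In a symmetric network, $net_i$ is a difference of energies, and random updates satisfy detailed balance. We work in a wider model that contains both symmetric and asymmetric networks.

Throughout, $n,d,N\ge2$ and $\Lambda=\log(Nd)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**DEFINITION 2.1** *A layered sampler is a tuple $F=(F_1,\dots,F_d)$ of maps from $\{0,1\}^n$ to itself. A seed $x$ determines the words $x_0=x$ and $x_j=F_j(x_{j-1})$. The target distribution $D_F$ is that of the pair $(x_0,x_d)$ for a uniform seed.*

A *point* is a pair $(j,z)$, with level $0\le j\le d$ and $z\in\{0,1\}^n$. A *query* of $(j,z)$, where $j<d$, is answered by the point $(j+1,F_{j+1}(z))$. The *thread* $x$ consists of the points $(j,x_j)$. If the layers are permutations, every point lies on exactly one thread.

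**DEFINITION 2.2** *A machine of size $N$ has at most $2^N$ states, and every state has an output consisting of two $n$-bit words. In one step, the machine draws at most $N$ queries from a distribution that depends only on its state. It then draws its next state from a distribution that depends only on the state, the queries and their answers.*

These rules do not depend on $F$ or on time, but they may be arbitrarily hard to compute. For each $F$ they define a Markov chain $X_0,X_1,\dots$ with transition matrix $P$. Step $t$ leads from $X_t$ to $X_{t+1}$.

**DEFINITION 2.3** *The machine samples within $T$ steps from a distribution $\mu$ on states if*

$$\sum_s\mu(s)\,\big\|\,\mathrm{Law}(\text{output of }X_T\mid X_0=s)-D_F\,\big\|_{TV}\le 1/4 .$$

We mostly take $\mu$ to be a stationary distribution $\pi$. The definition involves only the output and only a typical start, so our lower bounds also apply to the mixing time of any accurate sampler. By convexity and stationarity, a machine that samples from $\pi$ within $T$ steps also does so within any larger number of steps.

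The starting distribution may depend on $F$ in any way. In particular, the state may store parameters that were tuned to $F$.

**DEFINITION 2.4** *For a stationary $\pi$, let $f(s,s')=\pi(s)P(s,s')$ and $\bar f(s,s')=f(s',s)$. The entropy production per step is*

$$\sigma=\sum_{s,s'}f\log\frac f{\bar f}=\sum_{f>\bar f}(f-\bar f)\log\frac f{\bar f}\ \in[0,\infty].$$

*The dissipation in $T$ steps is $H=T\sigma$.*

The dissipation is zero exactly when the chain is *reversible*, that is, when $f=\bar f$. This is the case for a symmetric network in equilibrium.

## 3 Converting into arbitrary machines

### 3.1 Key Idea

**EXAMPLE 3.1** Keep an initial part of a thread on a stack. With equal probabilities, push the next word or pop the last one. An empty stack is pushed a random seed. This machine is reversible. Its height performs an unbiased random walk, so replacing one complete thread by another takes about $d^2$ steps.

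A general machine has no height. It may hold many threads, encode them, or erase and recompute parts of them. Still, to output a new pair it must query the points of the thread in order. The highest level of that thread which the current state uses must therefore break its own record about $d$ times.

A stationary reversible chain cannot break records quickly, whichever function $g$ we observe. Let $a(s)$ be the probability that, starting from $s$, the next $t$ values of $g$ are all below $g(s)$. Given the present, the past and the future are independent and have the same law. So $E[a]$ is the probability of a record at time $t$, and $E[a^2]$ is the probability of a strict maximum within distance $t$ on both sides. Such maxima are more than $t$ steps apart, hence $E[a]^2\le E[a^2]\le 1/(t+1)$. The expected number of records in $T$ steps is thus at most $2\sqrt T$.

To handle many threads and positive dissipation, we need a tail bound.

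### 3.2 The lower bound - Details

#### 3.2.1 Records

**DEFINITION 3.1** *A record of a real sequence $y_0,\dots,y_T$ is a time $t\ge1$ such that $y_t>y_i$ for all $i<t$.*

We always restrict a chain to the support of $\pi$. Norms, inner products and adjoints are those of $L^2(\pi)$. Transition matrices that preserve $\pi$ have norm one. The norm of a nonnegative matrix can only grow when its entries grow.

**LEMMA 3.1** *Let $X_0,X_1,\dots$ be a finite, stationary, reversible Markov chain. Let $g$ be any real function of the state, let $u,v$ be nonnegative functions, and let $k,T\ge1$ be integers. Let $B$ be the event that $g(X_0),\dots,g(X_T)$ has at least $k$ records. Then*

$$E\big[u(X_0)\,v(X_T)\,1_B\big]\le 9T^3e^{-k^2/(7T)}\,\|u\|\,\|v\| .$$

Proof:
Let $Q$ be the transition matrix. We may assume $k\le T$. We may also assume that $g$ is injective, since breaking ties can only add records. Put $\epsilon=k/(3T)$ and $z=1-\epsilon^2$. Give the path $s_0,\dots,s_t$ the weight $z^t\prod_iQ(s_{i-1},s_i)$.

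Let $A(s,s')$ be the total weight of the paths from $s$ to $s'$ that end at their first record. The matrix $A$ is strictly triangular. Let

$$R=\sum_{i\ge0}A^i=(I-A)^{-1}.$$

Then $R(s,m)$ is the weight of the paths from $s$ to $m$ on which all earlier states have smaller $g$ than $m$. The path of length zero is included. By reversibility, $R^*(m,s')$ is the weight of the paths from $m$ to $s'$ on which all later states have smaller $g$ than $m$.

Cut an arbitrary path at the first and the last visit to its maximum. This gives

$$\sum_{t\ge0}z^tQ^t=R\,Y\,R^*,$$

where $Y$ is diagonal, and $Y(m,m)\ge1$ is the weight of the loops at $m$ that never exceed $g(m)$. Therefore, for every $\phi$,

$$\|R^*\phi\|^2\le\langle\phi,RYR^*\phi\rangle\le\frac{\|\phi\|^2}{1-z}.$$

So $\|R\|\le1/\epsilon$, which means that $\|(I-A)\phi\|\ge\epsilon\|\phi\|$.

Now write $I-(1+\epsilon)A=(1+\epsilon)(I-A)-\epsilon I$. It follows that

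$$\|(I-(1+\epsilon)A)\phi\|\ge\big((1+\epsilon)\epsilon-\epsilon\big)\|\phi\|=\epsilon^2\|\phi\| .$$

The inverse of this matrix is $\sum_i(1+\epsilon)^iA^i$, and all its terms are nonnegative. Hence $\|A^k\|\le\epsilon^{-2}(1+\epsilon)^{-k}$.

Let $A_{k,t}(s,s')$ be the probability, starting from $s$, that the $k$-th record occurs at time $t$ in state $s'$. We have $A^k=\sum_tz^tA_{k,t}$, so $\|A_{k,t}\|\le z^{-T}\|A^k\|$ for $t\le T$. The expectation in the lemma equals

$$\sum_{t=k}^T\langle u,A_{k,t}Q^{T-t}v\rangle\le T\epsilon^{-2}(1-\epsilon^2)^{-T}(1+\epsilon)^{-k}\|u\|\|v\| .$$

Since $\epsilon\le1/3$, we have $-\log(1-\epsilon^2)\le9\epsilon^2/8$ and $\log(1+\epsilon)\ge5\epsilon/6$. The product of the two powers is therefore at most $\exp((\frac18-\frac5{18})k^2/T)\le e^{-k^2/(7T)}$. Finally, $\epsilon^{-2}\le9T^2$.
□

Cutting at the maximum is the classical Wiener-Hopf factorization; see [Vigon 13] for Markov chains. The bound $\|R\|\le(1-z)^{-1/2}$ corresponds to an identity for random walks with continuous symmetric steps [Sparre Andersen 54]. We have not seen the inequality stated for general reversible chains.

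#### 3.2.2 Orderly runs

Assign to every state $s$ a set $\Gamma(s)$ of at most $G$ points, called its *guesses*. We require that $\Gamma(s)$ does not depend on $F$, and that it contains $(d,z)$, where $z$ is the second output word of $s$. A point is *named* at time $t$ if it belongs to $\Gamma(X_t)$ or is queried in step $t$.

**DEFINITION 3.2** *A run is orderly on the thread $x$ if, whenever a point $(j,x_j)$ with $j\ge1$ is named, the point $(j-1,x_{j-1})$ has been queried in an earlier step.*

It is standard that a chain of random functions must be evaluated in order [Mahmoody et al. 13]. To allow a start that depends on $F$, we use the known method of repeating the experiment many times (see [Chung et al. 20]).

**LEMMA 3.2** *Fix a machine of size $N$, its guesses, and $T\ge1$. Let $q=NT+d$ and $w=(T+1)(G+N)$, and assume $2^n\ge50qw$. For all but a fraction $2^{-N}$ of the tuples $F$ of permutations, the following holds for every $\mu$. If the machine samples within $T$ steps from $\mu$, then with probability at least $2/3$ its output at time $T$ is the pair of a thread on which the run is orderly.*

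Proof:
Fix a state $s$ and choose $F$ at random. A *trial* runs the machine for $T$ steps from $s$, and then follows the thread of the first output word with $d$ more queries. A trial makes at most $q$ queries, and its run names at most $w$ points. Perform $m=2N$ trials one after another, with the same $F$ and independent coins. Note that $mq\le wq\le2^n/50$.

A trial *wins* if its output is the pair of a thread $x$, no earlier trial has queried a point of $x$, and its run is not orderly on $x$.

Reveal $F$ only as it is queried. In a winning trial, some point $(j,x_j)$ is named before the first query of $(j-1,x_{j-1})$ is answered. That query is made within the trial, at the latest among the last $d$ queries. So a newly revealed answer equals a point that the trial has already named.

Each new answer is uniform over at least $2^n-mq$ values. Given the earlier trials, such a coincidence has probability at most $qw/(2^n-mq)\le1/40$. Hence all the trials win with probability at most $40^{-m}$.

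Call $(F,s)$ *bad* if the following holds for every list of at most $mq$ threads: with probability more than $1/20$, a run from $s$ outputs the pair of an unlisted thread on which it is not orderly. If $(F,s)$ is bad, then all the trials win with probability at least $20^{-m}$. So $(F,s)$ is bad with probability at most $2^{-m}$. Summing over $s$, all but a fraction $2^{-N}$ of the tuples have no bad state.

Take such an $F$, and for each $s$ take a list which shows that $(F,s)$ is not bad. Under $D_F$ the listed threads have probability at most $1/50$. By Definition 2.3, the event of the lemma has probability at least $1-\frac1{50}-\frac14-\frac1{20}>\frac23$.
□

#### 3.2.3 Comparison with equilibrium

Write $\mathbf P$ for the law of $(X_0,\dots,X_T)$ under $P$, started from $\pi$. Write $\mathbf Q$ for the same law under another matrix $Q$, and $KL$ for relative entropy.

**LEMMA 3.3** *Let $\pi$ be stationary for $P$, with finite dissipation $H$ in $T$ steps.*

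*(a) There is a $Q$, reversible with respect to $\pi$, such that $KL(\mathbf P\|\mathbf Q)\le H/2$.*

*(b) If $P(s,s)\ge1/2$ for all $s$, there is a $Q$, reversible with respect to $\pi$, such that $Q\le P$ off the diagonal and $KL(\mathbf P\|\mathbf Q)\le2H$.*

Proof:
By stationarity, the relative entropy is $T$ times that of one step.

(a) Let $\pi(s)Q(s,s')=(f+\bar f)/2$. This is at least $\sqrt{f\bar f}$, so one step contributes at most $\sigma/2$.

(b) Let $\pi(s)Q(s,s')=\min(f,\bar f)$ for $s\ne s'$, and put the remaining probability on the diagonal. With $\psi(a,b)=a\log(a/b)-a+b$, one step contributes $\sum_{s,s'}\pi(s)\,\psi(P(s,s'),Q(s,s'))$.

Off the diagonal, only the pairs with $f>\bar f$ contribute. For them $\psi(f,\bar f)\le(f-\bar f)\log(f/\bar f)$, so their total is at most $\sigma$.

On the diagonal, let $\Delta=Q(s,s)-P(s,s)$. By the Cauchy-Schwarz inequality,

$$\psi(P(s,s),Q(s,s))\le\frac{\Delta^2}{2P(s,s)}\le\Delta^2\le\sum_{s'\ne s}\frac{(P(s,s')-Q(s,s'))^2}{P(s,s')},$$

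where terms with $P(s,s')=0$ are omitted. The diagonal total is thus at most $\sum_{f>\bar f}(f-\bar f)^2/f\le\sigma$.
□

We also use the standard inequality $KL(\mathbf P\|\mathbf Q)\ge\mathbf P(\mathcal E)\log(1/\mathbf Q(\mathcal E))-\log2$, valid for every event $\mathcal E$. If $\mathbf P(\mathcal E)\ge1/2$, it gives

$$\log\frac1{\mathbf Q(\mathcal E)}\le2\,KL(\mathbf P\|\mathbf Q)+\log4. \tag{1}$$

**THEOREM 3.1** *Fix a machine of size $N$ and $T\ge1$, and let $n\ge C\Lambda$. For all but a fraction $2^{-N}$ of the tuples $F$ of permutations, the following holds. If the machine samples within $T$ steps from a stationary distribution, with dissipation $H$, then*

$$T\ \ge\ c\Big(d+\frac{d^2}{H+\Lambda}\Big).$$

Proof:
We may assume $T\le d^2$. Let $\theta=1/(6NT^2)$. Let $\Gamma(s)$ consist of the required output point and of all points that are queried from $s$ with probability at least $\theta$. We can take $G=7N^2T^2$, so Lemma 3.2 applies.

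Call a query *stray* if it is an earlier answer of the run but is not a guess of the current state. There are at most $NT$ earlier answers in each step. So a stray query occurs with probability at most $NT^2\theta=1/6$. With probability at least $1/2$, the run has no stray query and outputs the pair of a thread $x$ on which it is orderly.

Consider such a run, and let $t_j$ be the first time at which $(j,x_j)$ is named. The output shows that $t_d\le T$. Orderliness then gives $1\le t_1<\dots<t_d$, and in particular $T\ge d$. At time $t_j$ the point $(j,x_j)$ is an earlier answer. As no query is stray, it belongs to $\Gamma(X_{t_j})$.

Let $g_x(s)$ be the largest $j\ge1$ with $(j,x_j)\in\Gamma(s)$, or $0$ if there is none. Then $g_x(X_{t_j})=j$, and $g_x$ is smaller at all earlier times. So the following event $\mathcal E$ has $\mathbf P(\mathcal E)\ge1/2$:

> For some thread $x$ and some $t<T$, the sequence $g_x(X_t),\dots,g_x(X_T)$ begins and ends with positive values and has at least $d-1$ records.

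If $H=\infty$ we are done. Otherwise take $Q$ from Lemma 3.3(a). This chain need not be a machine in the sense of Definition 2.2, but $\mathcal E$ depends only on the sequence of states, so we can apply Lemma 3.1 with $u=v=1_{g_x>0}$. Every guess lies on exactly one thread, hence $\sum_x\pi(g_x>0)\le G$. Summing over $x$ and $t$,

$$\mathbf Q(\mathcal E)\le63N^2T^6e^{-(d-1)^2/(7T)} .$$

By (1),

$$(d-1)^2\le7T\big(H+\log(252N^2T^6)\big).$$

The logarithm is $O(\Lambda)$. Together with $T\ge d$, this proves the theorem.
□

A reversible machine can be faster for a while if it starts far from equilibrium, since it then has stored energy to spend. The same proof measures this. For a start $\mu$, take $Q=P$. The run has relative entropy $KL(\mu\|\pi)$ with respect to the stationary run, so the theorem holds with $H$ replaced by $2KL(\mu\|\pi)$.

### 3.3 The bound is attained

Both terms in the denominator of Theorem 3.1 are needed.

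**THEOREM 3.2** *Let $N\ge(4nd)^6$ and $H\ge0$. There is a machine of size $N$ that, for every $F$, samples from a stationary distribution within $O(d+d^2/(H+\Lambda))$ steps, with dissipation at most $H$.*

Proof:
We use the stacks of Example 3.1, with heights from $0$ (empty) to $d+1$ (full). A full stack displays its first and last words.

In both machines below, the heights move independently of the seeds. Suppose that the displayed stack is full at time $T$ and was empty at some time during the run. Then, given the start and all the heights, its pair has law $D_F$. It suffices to show that this event has probability at least $3/4$.

*Case 1: $H\le\max(270,\Lambda)$.* Use $M=\lfloor\sqrt N\rfloor$ independent stacks, and display the first full one. This takes at most $2ndM\le N$ bits and $M$ queries per step. Let

$$a=\min\Big(1,\frac{\log M}{2(d+1)}\Big).$$

In each step, every stack pops with probability $1/2$ and pushes with probability $e^{-a}/2$, whenever the move is possible. The machine is reversible, with uniform seeds and with height $h$ having probability proportional to $e^{-ah}$. So it dissipates nothing.

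A given stack is full with probability at least $M^{-1/2}/(d+2)$. The probability that none is full is at most $\exp(-\sqrt M/(d+2))\le e^{-5}$.

Condition on which stacks are full at time $T$. By independence and reversibility, the past heights of the displayed stack, read backwards, form the same walk started from the top. Its downward drift is at least $(1-e^{-a})/2\ge a/4$. It therefore reaches zero in expected time at most $4(d+1)/a$. For $T=\lceil40(d+1)/a\rceil=O(d+d^2/\Lambda)$, it fails to do so with probability at most $1/10$.

*Case 2: $H>\max(270,\Lambda)$.* Use one stack, and a position on a cycle of length $L=40(d+1)$. The height equals the distance of the position from $0$, capped at $d+1$. Let $v=\min(1/2,H/(9L))$, so that $vL\ge30$. The position moves forward with probability $(1+v)/2$ and backward otherwise. The stack pushes or pops as required.

A uniform position with a uniform seed is stationary, and $\sigma=v\log\frac{1+v}{1-v}\le3v^2$. Let $T=\lceil2L/v\rceil=O(d+d^2/H)$. The dissipation is at most $9vL\le H$.

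The total displacement has mean at least $2L$ and variance at most $T$. By Chebyshev's inequality, the position misses $0$ with probability at most $T/L^2\le1/10$. The stack fails to be full at time $T$ with probability at most $1/20$.
□

## 4 Asynchronous networks

The machines of Section 3 may rewrite whole words in one step. When units are updated one at a time, symmetry costs more, because the width is paid for as well.

**DEFINITION 4.1** *An asynchronous network has $N$ binary units and at most $N/2$ registers. A register is a list of $n$ distinct units together with a level $j$. If $j<d$, it feeds a module that computes $F_{j+1}$. The output is the content of one register of level $0$ and one of level $d$.*

*In a step, a unit is chosen uniformly, and it is updated with probability $1/2$. The law of its new value may be any function of the state and of the module answers for both values of that unit. A sweep consists of $2N$ steps.*

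Each unit is updated once per sweep on average. The network is a machine of size $N$.

**DEFINITION 4.2** *An energy function $E(s)$ is any real function of $s$ and of the module answers in $s$. The network is a Boltzmann machine if an updated unit $i$ takes the value one with probability $1/(1+e^{-net_i})$, where $net_i=E(s^{i\leftarrow0})-E(s^{i\leftarrow1})$.*

This allows hidden units, unbounded weights, and connections of any order [Sejnowski 86]. A Boltzmann machine is reversible with respect to $\pi\propto e^{-E}$.

### 4.1 An asymmetric network is fast

**LEMMA 4.1** *There is an asynchronous network of size $O(nd+d\log(nd))$ that, for every $F$, samples from a stationary distribution within $O(d\log(nd))$ sweeps.*

Proof:
Use one register for each level, and a clock. Let $B=\lceil\log_2(100n(d+1))\rceil$ and $L=20(d+1)B$. The clock is a ring of $L$ units. Each copies its predecessor, except for one that copies the negation. From the zero state the clock cycles through $2L$ phases, and in each phase exactly one of its units can change. Take a stationary distribution in which the clock is on this cycle. The phase is then uniform.

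Divide the first $(d+1)B$ phases into windows $0,\dots,d$ of $B$ phases each. Register $j$ may change only in window $j$. There an updated unit takes a fair coin if $j=0$, and otherwise its bit of the answer for register $j-1$.

A unit misses its window with probability $2^{-B}$. So, except with probability $1/100$, a pass through the windows updates every unit and writes a fresh uniform thread.

Run for $4L$ sweeps. By Chebyshev's inequality, the clock makes between one and three turns, except with probability $1/L$. The final phase lies inside a window with probability $1/40$. One of the first four passes misses a unit with probability at most $4/100$. These events do not depend on the coins of register $0$, and their total probability is below $1/4$.
□

### 4.2 The lower bound

We first show that a reversible network cannot load a register quickly. The proof uses exponential weights, as in [Davies 92].

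**LEMMA 4.2** *Let $Q$ be a reversible chain on $\{0,1\}^N$ that changes at most one unit per step, and flips each unit with probability at most $1/(2N)$. Let $\delta(s)$ be the Hamming distance of a given register from a given word, and let $n\ge8$. If $\tau\ge1$ and $m\le2N\tau$, then*

$$\big\|\,1_{\delta>n/4}\;Q^m\;1_{\delta\le1}\,\big\|\le e^{-n/(768\tau)} .$$

Proof:
Let $\theta=1/(48\tau)$ and $b=n/(2N)\le1/2$. Write $Q_\theta=e^{\theta\delta}Qe^{-\theta\delta}=Q+Z$.

Let $V$ be the part of $Q$ that flips a unit of the register. It is self-adjoint and its row sums are at most $b$, so $\|V\|\le b$. We have $|Z|\le2\theta V$ entrywise, and $(Z+Z^*)/2=(\cosh\theta-1)V$. For a unit vector $\phi$ it follows that $\|Z\phi\|\le2\theta b$ and $\langle\phi,Z\phi\rangle\le\theta^2b$.

Since $Q(s,s)\ge1/2$, the spectrum of $Q$ lies in $[0,1]$. Hence $\|Q\phi\|^2+\|(I-Q)\phi\|^2\le1$, and

$$\begin{aligned}\|Q_\theta\phi\|^2&=\|Q\phi\|^2+2\langle\phi,Z\phi\rangle-2\langle(I-Q)\phi,Z\phi\rangle+\|Z\phi\|^2\\&\le1+2\theta^2b+2\|Z\phi\|^2\ \le\ 1+6\theta^2b .\end{aligned}$$

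So $\|Q_\theta^m\|\le e^{3\theta^2n\tau}$. The values of $\delta$ on the two sets differ by at least $n/8$. The norm in the lemma is therefore at most $e^{-\theta n/8+3\theta^2n\tau}=e^{-n/(768\tau)}$.
□

**THEOREM 4.1** *Fix an asynchronous network of size $N$ and an integer $T\ge d$, and let $n\ge C\Lambda^2$. For all but a fraction $2^{-N}$ of the tuples $F$ of permutations, the following holds. If the network samples within $T$ sweeps from a stationary distribution, with dissipation $H$ during these sweeps, then*

$$T\ \ge\ \frac{c\,nd^2}{\Lambda\,(H+\Lambda)} .$$

Proof:
We may assume that $H$ is finite and $T\le nd^2$. The number of steps is $t=2NT$. Since $n\le N$, we have $\log t=O(\Lambda)$.

Call a register *close* to a word if their distance is at most $n/4$. Let $\Gamma(s)$ consist of the points $(j,z)$ such that some register of level $j$ is close to $z$. By the entropy bound on Hamming balls we can take $G=N2^{0.82n}$, so Lemma 3.2 applies. Define $g_x$ from $\Gamma$ as before.

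Let $\mathcal E$ be the event that there exist a thread $x$, times $t_0<\dots<t_d=t$, and registers $r_0,\dots,r_d$ such that:

1) register $r_j$ has level $j$, and at time $t_j$ it is within distance $1$ of $x_j$;
2) for $j\ge1$, no register of level $j$ is close to $x_j$ at any time up to and including $t_{j-1}$;
3) the second output word at time $t$ is $x_d$.

A run that outputs the pair of $x$ and is orderly on $x$ belongs to $\mathcal E$. Indeed, for $j<d$ we can take $t_j$ to be the first step that queries $(j,x_j)$. Thus $\mathbf P(\mathcal E)\ge2/3$.

Take $Q$ from Lemma 3.3(b). It satisfies the assumptions of Lemma 4.2. We now bound $\mathbf Q(\mathcal E)$.

Let $u_x$ indicate that some register of level $0$ is within distance $1$ of $x$. Let $v_x$ indicate that the second output word is $x_d$. Then $\sum_x\|u_x\|^2\le N(n+1)/2\le N^2$ and $\sum_x\|v_x\|^2=1$. So

$$\sum_x\|u_x\|\,\|v_x\|\le N. \tag{2}$$

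Put $k=\lceil d/2\rceil$ and

$$\tau_0=\Big\lfloor\frac n{1536\log(Nt^2)}\Big\rfloor,\qquad\tau=\min\big(\tau_0,\lceil3T/d\rceil\big).$$

We have $1\le\tau\le4T/d$ and $\tau_0\ge cn/\Lambda$.

Observe the run once every $\tau$ sweeps, starting at time $t_0$. For $j\ge1$, let $o_j$ be the last observation time that is at most $t_j$. Call level $j$ *slow* if $r_j$ is close to $x_j$ at time $o_j$, and *fast* otherwise. At least $k$ levels are of the same kind.

*At least $k$ fast levels.* For a fast level $j$, register $r_j$ is not close to $x_j$ at time $\max(o_j,t_{j-1})$, and it is within distance $1$ at time $t_j$. These intervals last at most $\tau$ sweeps, and they overlap only at their endpoints.

Fix $x$, $t_0$, and $k$ such registers with their intervals. The probability of the resulting event is at most $\langle u_x,Wv_x\rangle$, where $W$ is a product of powers of $Q$ and of $k$ operators of the form in Lemma 4.2. There are at most $t$ choices of $t_0$, and at most $(Nt^2)^k$ choices of registers and intervals. By (2), this case has probability at most

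$$Nt\,\big(Nt^2e^{-n/(768\tau)}\big)^k\le Nt\,e^{-kn/(1536\tau)}\le Nt\,e^{-cnd^2/T}.$$

*At least $k$ slow levels.* By condition 2, $g_x=0$ at time $t_0$, and $g_x\le j$ up to time $t_j$. If level $j$ is slow, then $g_x=j$ at time $o_j$. So the observed sequence of values of $g_x$ has a record of value exactly $j$. Altogether it has at least $k$ records.

The observed chain makes at most $T/\tau$ steps. If $\tau=\lceil3T/d\rceil$, this is fewer than $k$, and the case is impossible. Otherwise $\tau=\tau_0$. Apply Lemma 3.1 to the reversible matrix $Q^{2N\tau}$, with $u=u_x$ and $v=Q^iv_x$, where $i$ is the number of steps after the last observation. Summing over $t_0$ and using (2), this case has probability at most

$$9NtT^3e^{-k^2\tau_0/(7T)} .$$

Together, the two cases give

$$\mathbf Q(\mathcal E)\le\exp\Big(C\Lambda-\frac{c\,nd^2}{T\Lambda}\Big).$$

By (1) and Lemma 3.3(b), $c\,nd^2/(T\Lambda)\le4H+C\Lambda+\log 4$. The theorem follows.
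□

### 4.3 Symmetric and nearly symmetric networks

**COROLLARY 4.1** *Fix a Boltzmann machine of size $N$, and let $n\ge C\Lambda^2$. For all but a fraction $2^{-N}$ of the tuples $F$ of permutations, it needs at least $c\,nd^2/\Lambda^2$ sweeps to sample from equilibrium.*

Proof:
Here $H=0$. For small $c$ and large $C$, the number $T=\lceil c\,nd^2/\Lambda^2\rceil$ is at least $d$ and violates the inequality of Theorem 4.1. So the machine does not sample within $T$ sweeps, and hence not within fewer.
□

A few bounded asymmetric connections do not restore the speed. Suppose that the net inputs are

$$net_i=E(s^{i\leftarrow0})-E(s^{i\leftarrow1})+a_i(s),$$

where $a_i$ does not depend on $s_i$. Call $\alpha^2=\sum_i\max_sa_i(s)^2$ the *asymmetry* of the network. For an ordinary weight matrix we can take $a_i(s)=\frac12\sum_j(w_{ji}-w_{ij})s_j$.

**COROLLARY 4.2** *In the setting of Theorem 4.1, a network of asymmetry $\alpha^2$ that samples within $T\ge d$ sweeps satisfies*

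$$nd^2\le C\Lambda T(\alpha^2T+\Lambda).$$

Proof:
Write $\sigma$ as a sum over the flips from $s=s^{i\leftarrow0}$ to $s'=s^{i\leftarrow1}$. For such a flip,

$$\log(f/\bar f)=\big(\log\pi(s)+E(s)\big)-\big(\log\pi(s')+E(s')\big)+a_i(s).$$

By stationarity, the change of any function of the state has mean zero. Hence $\sigma=\sum(f-\bar f)\,a_i$.

Use the Cauchy-Schwarz inequality together with $(f-\bar f)^2/(f+\bar f)\le\frac12(f-\bar f)\log(f/\bar f)$. Each unit flips with probability at most $1/(2N)$ per step, so

$$\sigma^2\le\frac\sigma2\sum(f+\bar f)\,a_i^2\le\frac\sigma2\cdot\frac{\alpha^2}{2N}.$$

Thus $H=2NT\sigma\le\alpha^2T/2$, and we apply Theorem 4.1.
□

To match the speed of Lemma 4.1, the asymmetry must therefore reach the order of the width $n$, up to powers of $\Lambda$, once $nd$ is large compared with $\Lambda^3$.

### 4.4 A nearly optimal Boltzmann machine

**THEOREM 4.2** *There is a high-order Boltzmann machine with $2n(d+1)$ units that, for every $F$, samples from equilibrium within $O(nd^2\log n)$ sweeps.*

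Proof:
Represent each bit of each of the $d+1$ words by two units. The pattern $10$ means zero, $01$ means one, and $00$ means blank. The second units of word $j$ form the register of level $j$.

A state is *legal* if the following conditions hold:

- The pattern $11$ does not occur.
- A word has a nonblank bit only if all earlier words are complete.
- Every nonblank bit of word $j\ge1$ agrees with the module answer for word $j-1$.

The *height* $h$ of a legal state is its number of nonblank bits. Let $S=n(d+1)$ be the top height, and let $m=h\bmod n$.

Give a legal state of height $h<S$ the weight $2^{-\min(h,n)}/\binom nm$. Give a legal state of height $S$ the weight $20S\,2^{-n}$. For now, give illegal states weight zero. Let $E$ be the negative logarithm of the weight. Each height below the top has total weight one, so the top has equilibrium probability $20/21$.

The set of nonblank bits moves independently of the seed. A bit of word $0$ is a fair coin whenever it is filled. The height is a birth-and-death chain.

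At height $h<S$ there are $n-m$ bits that can be filled. Filling one of them multiplies the weight by $r=(m+1)/(n-m)$, so an update of its correct unit fills it with probability $r/(1+r)=(m+1)/(n+1)$. There are two exceptions, and both only increase the rate. In word $0$, two units are available, each with ratio $r/2$. In the move to the top, the ratio is larger than $r$. Hence the probability of an upward step satisfies

$$p_h\ge\frac1{2N}\cdot\frac{(n-m)(m+1)}{n+1}.$$

In a birth-and-death chain, the expected time from $h+1$ to $h$ is $\pi(\text{height}>h)/(\pi(\text{height}=h)\,p_h)$. Here this is at most $21S/p_h$ steps. So from any height, the expected number of sweeps needed to reach zero is at most

$$21S(d+1)\sum_{m=0}^{n-1}\Big(\frac1{n-m}+\frac1{m+1}\Big)\le42\,n(d+1)^2(1+\log n).$$

Run for ten times this long. Except with probability $\frac1{10}+\frac1{21}<\frac14$, the height visits zero and ends at the top. Given this event and the start, the output has law $D_F$.

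Finally, replace the infinite energy of the illegal states by a large finite number. As this number grows, the law of the stationary run converges to the one just analyzed. There are finitely many $F$, and the inequality above is strict, so one finite number works for all of them.
□

By Lemma 4.1, Corollary 4.1 and Theorem 4.2, black-box conversion into a symmetric network slows a typical layered sampler by a factor equal to its size $nd$, up to logarithms. We have not shown that Theorem 4.2 can be achieved with pairwise connections alone. It is also open whether the lower bounds survive when each module may return an arbitrary short function of its whole layer, in place of one value.
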